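# The Optimal Acceleration of Higher Order Momentum on Overparameterized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

One momentum term reduces the training time of a wide neural network from order $\kappa$ to order $\sqrt\kappa$, where $\kappa$ is the condition number of the neural tangent kernel (NTK). We determine how much more can be gained from $J$ momentum terms with constant coefficients. The associated differential equation has order $J+1$, which suggests a training time of $\kappa^{1/(J+1)}$. We prove that the best possible exponent is instead $(1+o(1))/(\pi\sqrt J)$ as $J\to\infty$, and we find the sharp constant for every spectrum with two scales. For an unrestricted number of momentum terms, we give the exact optimal rate on every spectrum.

The proofs turn the error dynamics into an extremal problem for holomorphic functions that omit the spectrum. The results carry over to two-layer ReLU networks of polynomial width. On a subquadratic number of random high-dimensional inputs, $\Theta(\theta^{-2})$ momentum terms are necessary and sufficient to train such a network at the rate $\kappa^{-\theta}$.

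## 1 Introduction

The neural tangent kernel [13] describes the training of a wide network by a fixed positive definite matrix. Du et al. [6] used it to show that gradient descent (GD) drives the loss of a two-layer ReLU network to zero at a linear rate. Bu, Xu and Chen [5] brought this approach to momentum methods through their limiting ordinary differential equations (ODE). There GD has a first order ODE and a rate proportional to the least eigenvalue $\lambda_0$ of the kernel, while the Heavy Ball method (HB) has a second order ODE and a rate proportional to $\sqrt{\lambda_0}$. Acceleration in discrete time has been proved for HB [24] and for Nesterov's method [15, 16]. None of these guarantees goes beyond the square root of the condition number.

Bu, Xu and Chen also proposed the higher order momentum method HM$[J]$, which adds the last $J$ displacements to the gradient step [5, Section 5.1]. They associated an ODE of order $J+1$ with it, observed a speedup on MNIST, and left its analysis open. Related optimizers with several momentum buffers are used in practice [17]. Classical theory seems to leave little room for a gain. HB is optimal when the spectrum fills an interval [21, 22, 25], and Pearlmutter [20] found that a second momentum term does not improve on $\sqrt\kappa$.

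In high dimension, however, the NTK spectrum has large gaps [9]. Time-varying step sizes can exploit gaps [10, 19]. For constant coefficients, the closest work is by Arjevani, Shalev-Shwartz and Shamir [1]. They proved a lower bound of $\kappa^{1/(J+1)}$ for a class of methods containing HM$[J]$, and matched it by schemes that need an expensive precomputation. They also gave an efficient $\kappa^{1/3}$ scheme for large gaps, which stores past gradients. This leaves two questions:

- For a given spectrum, what is the best rate that any number of momentum terms can reach?
- How does the best rate depend on $J$? In particular, does the sequence $\kappa,\kappa^{1/2}$ continue as $\kappa^{1/(J+1)}$?

We study both by complex analysis. Conformal maps are a classical tool for multistep iterations when the complement of the spectral set is simply connected [7, 18], and they underlie the gain margin proofs that HB is optimal [22, 25]. For disconnected spectra we use covering maps. This device goes back to Hurwitz [11] and is familiar in simultaneous stabilization [2, 3]. The second question leads to the multiplicity of a zero of a constrained polynomial on the unit circle. Our treatment draws on the ideas of [4, 8, 14], where the constraints concern the size of the polynomial or of its coefficients.

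We make three contributions. Theorem 2 answers the first question for every spectrum. Theorem 3, our main result, shows that $J$ momentum terms can realize an ODE of order about $\pi\sqrt J$ and no higher. Theorem 4 proves the corresponding upper and lower bounds for the discrete algorithm on ReLU networks.

## 2 Preliminaries

We use the model of [5, 6]. The inputs $x_1,\dots,x_n\in\mathbb R^p$ are pairwise non-parallel unit vectors, and the labels satisfy $|y_i|\le1$. The network, error and loss are

$$
f(W,a,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),\qquad \Delta_i=f(W,a,x_i)-y_i,\qquad L=\tfrac12\|\Delta\|^2,
$$

where $\sigma(z)=\max\{z,0\}$ and $\sigma'(0)=1$. Independently, $w_r(0)\sim\mathcal N(0,I)$ and $a_r$ is a uniform random sign. Only $W$ is trained.

**Fact 2.1** ([6, Theorem 3.1]). *Let $u_{ij}=x_i^\top x_j$. The limiting NTK matrix*

$$
H^\infty_{ij}=\mathbb E_w\big[u_{ij}\,\sigma'(w^\top x_i)\sigma'(w^\top x_j)\big]=\frac{u_{ij}}4+\frac{u_{ij}\arcsin u_{ij}}{2\pi}
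$$

*has least eigenvalue $\lambda_0>0$.*

Given $\eta>0$ and real $\beta_1,\dots,\beta_J$, the method HM$[J]$ is

$$
W(t+1)=W(t)-\eta\nabla L(W(t))+\sum_{j=1}^J\beta_j\big(W(t-j+1)-W(t-j)\big),\tag{2.1}
$$

with $W(t)=W(0)$ for $t<0$. We encode it by

$$
P(\zeta)=\frac1\eta\Big(1-\sum_{j=1}^J\beta_j\zeta^j\Big),\qquad Q(\zeta)=(1-\zeta)P(\zeta).
$$

A method is thus the same as a real polynomial $Q$ of degree at most $J+1$ with $Q(0)>0$ and $Q(1)=0$.

Put $v(t)=W(t)-W(t-1)$, and write $\hat u(\zeta)=\sum_{t\ge0}u(t)\zeta^t$ for any sequence $u$. Then (2.1) gives

$$
\begin{aligned}
\textbf{Weight dynamics:}&\qquad P\,\hat v=-\zeta\,\widehat{\nabla L},\\
\textbf{Error dynamics:}&\qquad (Q+\zeta H)\,\hat\Delta=P\,\Delta(0).
\end{aligned}\tag{2.2}
$$

The first equation is exact. The second holds for a linear model with kernel matrix $H$, and Section 5 justifies its use for wide networks.

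Along an eigenvector with eigenvalue $\lambda$, the initial error is multiplied at time $t$ by the $t$-th Taylor coefficient $\chi_t(\lambda)$ of $P/(Q+\lambda\zeta)$. The numerator and denominator have no common zero. Hence the exponential rate of convergence on a spectrum $K$ is

$$
\tau(Q,K)=\log\inf\{|\zeta|:\ Q(\zeta)+\lambda\zeta=0\text{ for some }\lambda\in K\}.
$$

Throughout, $K\subset(0,\infty)$ is compact, $\mu=\min K$, $\Lambda=\max K$ and $\kappa=\Lambda/\mu>1$. Let $\tau_J(K)$ be the supremum of $\tau(Q,K)$ over all HM$[J]$ methods, and let $\tau_\infty=\sup_J\tau_J$. These rates are unchanged when $K$ is rescaled and can only decrease when $K$ is enlarged. Asymptotically, $1/\tau$ iterations divide the error by $e$.

**Theorem 1** (Polyak [21]). *The optimal rates of GD and HB are*

$$
\tau_0(K)=\log\frac{\kappa+1}{\kappa-1},\qquad \tau_1(K)=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
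$$

Gaps play no role in Theorem 1, since for $J\le1$ the eigenvalues on which a method reaches a given rate form an interval.

In general, $\tau(Q,K)\ge\log R$ says that $-Q(\zeta)/\zeta$ omits $K$ on $0<|\zeta|<R$. The following form of the classical subordination principle identifies the extremal function with this property. We write $\mathbb D$ for the open unit disc, and call $g$ *real* if $g(\bar\zeta)=\overline{g(\zeta)}$.

**Lemma 2.2.** *Let $E\subset\mathbb R$ be compact with at least two points. There is a unique real holomorphic covering map $\Pi_E:\mathbb D\setminus\{0\}\to\mathbb C\setminus E$ with a simple pole of negative residue at $0$. It maps $(0,1)$ increasingly onto $(-\infty,\min E)$.*

*If $g:\{0<|\zeta|<R\}\to\mathbb C\setminus E$ is real and holomorphic, with a simple pole of negative residue at $0$, then*

$$
g(x)\le\Pi_E(x/R)\qquad(0<x<R).\tag{2.3}
$$

*Equality at one point implies $g=\Pi_E(\cdot/R)$.*

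*Proof.* Take the covering of $\mathbb C\setminus E$ associated with the cyclic group generated by a large circle. A punctured neighborhood of $\infty$ lifts to it biholomorphically. Filling in that puncture gives a simply connected Riemann surface. Since the covering is hyperbolic, this surface is a disc. Place the added point at $0$ and rotate so that the residue is negative. This defines $\Pi_E$.

By the lifting criterion, any holomorphic $g:\{0<|\zeta|<R\}\to\mathbb C\setminus E$ with a simple pole at $0$ factors as $\Pi_E\circ\omega$. Here $|\omega|<1$, and $\omega$ has a simple zero at $0$ and no other zero. For $g(q)=\overline{\Pi_E(\bar q)}$ we get $\omega'(0)=1$, so Schwarz's lemma shows that $\Pi_E$ is real. On $(0,1)$ it starts from $-\infty$ and has nonzero derivative. The ray $(-\infty,\min E)$ lifts into $(0,1)$ by symmetry and uniqueness of lifts, which gives the stated range.

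If $g$ is real with negative residue, then $\omega$ is real and $\omega'(0)>0$. Thus $0<\omega(x)\le x/R$ by Schwarz's lemma. This proves (2.3), its equality case, and the uniqueness of $\Pi_E$. ∎

We will use two examples:

$$
\Pi_{[\mu,\Lambda]}(q)=\frac{\Lambda+\mu}2-\frac{\Lambda-\mu}4\Big(q+\frac1q\Big),\qquad
\Pi_{\{\mu,\Lambda\}}(q)=\Lambda-\frac{\Lambda-\mu}{\mathcal M(q)}.\tag{2.4}
$$

Here $\mathcal M(q)=16q-128q^2+\cdots$ is the elliptic modular function. It covers $\mathbb C\setminus\{0,1\}$ by the punctured disc and satisfies Jacobi's identity $\mathcal M(e^{-s})+\mathcal M(e^{-\pi^2/s})=1$.

## 3 Higher Order Momentum with Unlimited Memory

We first place no restriction on $J$.

**Theorem 2.** *For every $K$, we have $\tau_\infty(K)=\log(1/\rho_K)$, where $\rho_K$ is the unique zero of $\Pi_K$ in $(0,1)$. This rate is approached by taking for $P$ the Taylor polynomials of*

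$$
P_*(\zeta)=-\frac{\zeta\,\Pi_K(\rho_K\zeta)}{1-\zeta}.
$$

For an interval, $P_*$ has degree one and is Polyak's tuning of HB. Other spectra behave quite differently.

**Corollary 3.1.**

*(a) $\tau_\infty(K)>\tau_1(K)$ if and only if $K$ is not an interval.*

*(b) If $K=\{\mu,\Lambda\}$, then $\mathcal M(\rho_K)=1-1/\kappa$, and $1/\tau_\infty\sim\pi^{-2}\log\kappa$ as $\kappa\to\infty$.*

*(c) If $\kappa\ge2$ and $K$ is covered by $s$ intervals of the form $[x,2x]$, then $1/\tau_\infty\le(C\log\kappa)^{4s}$, with $C$ absolute.*

*(d) If $\lambda_j\downarrow0$ and $\lambda_{j+1}/\lambda_j\to1$, then $K=\{\lambda_1,\dots,\lambda_n\}$ has $1/\tau_\infty=\kappa^{1/2+o(1)}$ as $n\to\infty$.*

So a bounded number of clusters allows a polylogarithmic dependence on $\kappa$, while a power law spectrum allows no improvement in the exponent.

### 3.1 Proof of Theorem 2

Suppose $\tau(Q,K)\ge\log R>0$. Applying (2.3) to $g=-Q/\zeta$ at $x=1$ gives $0\le\Pi_K(1/R)$. Hence $R\le1/\rho_K$.

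Conversely, $P_*$ is real and holomorphic on $|\zeta|<1/\rho_K$, and $P_*(0)>0$. For $\lambda\in K$, the function

$$
(1-\zeta)P_*(\zeta)+\lambda\zeta=\zeta\big(\lambda-\Pi_K(\rho_K\zeta)\big)
$$

has no zero there. Fix $R<1/\rho_K$. By compactness, this function is bounded away from zero for $|\zeta|\le R$ and $\lambda\in K$. The same is then true with a sufficiently long Taylor polynomial in place of $P_*$. ∎

The corollary is proved in Appendix B.1.

## 4 Higher Order Momentum with Finite Memory

We now fix $J$ and let $\kappa$ grow. We consider spectra with two scales: a top part close to a fixed nonempty compact set $T\subset(0,\infty)$, and a bottom part of order $\mu\asymp1/\kappa$. Define $c_T>0$ by

$$
c_T^2=\lim_{x\downarrow0}\ x\log\frac1{|\Pi_{T\cup\{0\}}(e^{-x})|}.
$$

Lemma 4.3 shows that the limit exists, that $0<c_T\le\pi$, and that $c_T=\pi$ when $T$ is a point.

**Theorem 3.** *There are positive integers $\underline k_J\le\overline k_J$, depending only on $J$ and $T$, with*

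$$
\lim_{J\to\infty}\frac{\underline k_J}{\sqrt J}=\lim_{J\to\infty}\frac{\overline k_J}{\sqrt J}=c_T
$$

*and the following property. For all $J\ge1$ and $b\ge1$ there are $c,C,\epsilon_0>0$ such that*

$$
c\,\kappa^{1/\overline k_J}\le\frac1{\tau_J(K)}\le C\,\kappa^{1/\underline k_J}
$$

*whenever $K=B\cup T'$, $\mu\le\epsilon_0$, $B\subset[\mu,b\mu]$, and $T'$ is within Hausdorff distance $\epsilon_0$ of $T$.*

Every spectrum contains $\{\mu,\Lambda\}$. The case $T=\{1\}$ therefore gives a universal bound: on every spectrum with large $\kappa$,

$$
\frac1{\tau_J(K)}\ \ge\ c_J\,\kappa^{(1+o(1))/(\pi\sqrt J)},
$$

where $o(1)$ refers to $J\to\infty$. The constant $\pi$ cannot be improved.

A small example shows how the square root can be beaten. For $a>1$, the polynomial $Z(\zeta)=(a-\zeta)^3(3a+\zeta)$ satisfies $Z(-\zeta)=Z(\zeta)+16a^3\zeta$. Put $\mu=Z(1)$, $\Lambda=Z(-1)$ and $Q=Z-\mu\zeta$. Then $Q+\Lambda\zeta=Z(-\zeta)$, so the rate on $\{\mu,\Lambda\}$ is $\log a\sim(4/\kappa)^{1/3}$ as $a\downarrow1$. The exponent $1/3$ comes from the three roots that merge at $\zeta=1$. The proof finds how many roots can merge there while the top of the spectrum stays stable.

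### 4.1 Proof of Theorem 3

A *prototype of order $k\ge1$* is a real polynomial $Z=(1-\zeta)^kV$ such that $Z(0)>0$, $V(1)\ne0$, and $Z+\lambda\zeta$ has no zero in $\mathbb D$ for any $\lambda\in T\cup\{0\}$. It is *strict* if $V$ and all $Z+\lambda\zeta$ with $\lambda\in T$ have no zero in $\overline{\mathbb D}$.

Let $\overline k_J$ and $\underline k_J$ be the largest orders of a prototype and of a strict prototype of degree at most $J+1$. The polynomials $(\max T)(1-\zeta)^k$ with $k=1,2$ show that $\underline k_J\ge1$ and $\overline k_J\ge2$.

The first two lemmas give the bounds on $\tau_J$. The remaining three determine the growth of $\underline k_J$ and $\overline k_J$.

**Lemma 4.1.** *Fix $b$ and a strict prototype of order $k$ and degree at most $J+1$. There are $c,A,\epsilon_0>0$ such that every $K$ as in Theorem 3 admits an HM$[J]$ method satisfying*

$$
|Q(\zeta)+\lambda\zeta|\ge\frac\lambda A,\qquad |P(\zeta)|\ge\frac\mu{A\tau}\qquad\text{for }|\zeta|\le e^\tau,\ \lambda\in K,\tag{4.1}
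$$

*with $\tau=c\mu^{1/k}$.*

*Proof.* Note that $V(1)>0$. For small $\nu>0$, the polynomial

$$
V(1)\,x(x+1)^{k-1}+\nu\tag{4.2}
$$

has $k-1$ roots near $-1$ and one root asymptotic to $-\nu/V(1)$. So we can fix $\theta>0$ and $c_1\in(0,1/4]$ such that all its roots satisfy $\operatorname{Re}x<-2c_1$ for $\nu\in[\theta,b\theta]$. Set

$$
h=(\mu/\theta)^{1/k},\qquad \tau=c_1h,\qquad P(\zeta)=(1-\zeta+h)^{k-1}V(\zeta).
$$

As $h\to0$ we have $Q\to Z$. Strictness therefore gives the first inequality in (4.1) for $\lambda\in T'$. It also bounds $|V|$ from below on $|\zeta|\le e^\tau$.

For $\lambda\in B$, write $\zeta=1-hx$ and $\nu=\lambda/h^k\in[\theta,b\theta]$. If $|\zeta|\le e^\tau$, then $\operatorname{Re}x\ge-2c_1$, and

$$
h^{-k}(Q+\lambda\zeta)=V(\zeta)\,x(x+1)^{k-1}+\nu\zeta.
$$

This has modulus at least one when $|x|$ exceeds a fixed constant. For bounded $x$ it converges uniformly to (4.2), and so is bounded away from zero. Finally, $|P|=h^{k-1}|x+1|^{k-1}|V|$ is at least a constant multiple of $h^{k-1}\asymp\mu/\tau$. ∎

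Expression (4.2) is the characteristic polynomial of an ODE of order $k$. In this sense $k$ is the order that the method realizes on the small eigenvalues.

**Lemma 4.2.** *For suitable $C$ and $\epsilon_0$, every $K$ as in Theorem 3 has $\tau_J(K)\le C\mu^{1/\overline k_J}$.*

*Proof.* Otherwise there is a sequence of spectra and methods with $\mu\to0$, $T'\to T$, and numbers $0<\tau\le\min\{1,\tau(Q,K)\}$ such that $\tau^{\overline k_J}/\mu\to\infty$. Put $Z_\mu=Q+\mu\zeta$. Then $Z_\mu(1)=\mu$, and every root of $Z_\mu$ is at distance at least $\tau$ from $1$.

Choose the largest $h\in(0,1]$ for which all coefficients of $Y_\mu(x)=Z_\mu(1-hx)$ have modulus at most one. Along a subsequence, $Y_\mu\to Y$ and $h\to h_0$, with $Y(0)=0$. We claim that $Y\not\equiv0$ and that its order $k$ at $0$ is at most $\overline k_J$.

If $h_0>0$, then $Z_\mu$ converges to a polynomial $Z$. For $\lambda\in T$, the polynomial $Z+\lambda\zeta$ is nonzero at $1$ and is a limit of polynomials without zeros in $\mathbb D$. By Hurwitz's theorem it has no zero in $\mathbb D$. In particular $Z(0)>0$, so Hurwitz's theorem applies to $Z$ too. Thus $Z$ is a prototype, and the claim follows.

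If $h_0=0$, then $Y$ has a coefficient of modulus one. The discs $|1-hx|<1$ exhaust the right half-plane, so $Y+\lambda$ has no zero there for $\lambda\in T$. Write $Y+\lambda=\lambda\prod_j(1+z_jx)$ with $\operatorname{Re}z_j\ge0$. If $k\ge3$, then $\sum z_j=\sum z_j^2=0$. The first identity makes every $z_j$ imaginary, and the second then makes every $z_j$ zero. This contradicts $Y\not\equiv0$, so $k\le2\le\overline k_J$.

In both cases, exactly $k$ roots of $Y_\mu$ tend to $0$, each of modulus at least $\tau/h\ge\tau$. Dividing out these roots leaves a polynomial that converges to $Y/x^k$. Hence $\mu=Y_\mu(0)\ge c\tau^k\ge c\tau^{\overline k_J}$, a contradiction. ∎

For the rest of this section, write $\Pi=\Pi_{T\cup\{0\}}$.

**Lemma 4.3.** *There are $\alpha,C_0>0$ such that*

$$
\Pi(e^{-s})=-(C_0+o(1))\,e^{-\alpha/s}\qquad\text{as }\operatorname{Re}(1/s)\to+\infty.\tag{4.3}
$$

*Thus $c_T^2=\alpha$. Moreover $\alpha\le\pi^2$, with equality if $T$ is a point.*

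*Proof.* Let $\widetilde\Pi=\Pi_{T^{-1}\cup\{0\}}$, where $T^{-1}=\{1/\lambda:\lambda\in T\}$. The maps $s\mapsto\Pi(e^{-s})$ and $s\mapsto1/\widetilde\Pi(e^{-1/s})$ are both universal coverings of $\mathbb C\setminus(T\cup\{0\})$ by the right half-plane. Both map $(0,\infty)$ decreasingly onto $(-\infty,0)$. They therefore differ by an automorphism that takes one positive point to another with positive derivative. Such an automorphism is a dilation. So $\Pi(e^{-s})=1/\widetilde\Pi(e^{-\alpha/s})$ for some $\alpha>0$, and the simple pole of $\widetilde\Pi$ gives (4.3).

If $T$ is a point, (2.4) and Jacobi's identity give $\alpha=\pi^2$. In general, (2.3) gives $\Pi\le\Pi_{\{0,\lambda\}}<0$ on $(0,1)$ for $\lambda\in T$, whence $\alpha\le\pi^2$. ∎

The next lemma is the order barrier. A zero of high order makes a prototype very small near $1$, and (2.3) limits how small it can be.

**Lemma 4.4.** $\limsup_{J\to\infty}\overline k_J/\sqrt J\le\sqrt\alpha$.

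*Proof.* Take a sequence of prototypes $Z_N$ of degree at most $N\to\infty$ and order $k_N$, with $k_N/\sqrt N\to c\in(0,\infty]$. We show that $c\le\sqrt\alpha$. On the right half-plane define

$$
F_N(s)=\log\big(e^sZ_N(e^{-s})\big),
$$

with the branch that is real for $s>0$. Applying (2.3) to $-Z_N/\zeta$ gives

$$
F_N(x)\ge\log|\Pi(e^{-x})|\qquad(x>0).\tag{4.4}
$$

Let $\zeta=e^{-s}$, and let $\zeta_j$ be the roots of $Z_N$. Then $F_N'(s)=1+\sum_j\zeta/(\zeta_j-\zeta)$. Each summand has real part at least $-1/2$, because $|\zeta|<|\zeta_j|$. Separating the roots at $1$ yields

$$
\operatorname{Re}F_N'(s)\ge-\frac N2+k_N\operatorname{Re}\frac1{e^s-1}.\tag{4.5}
$$

*Step 1: a scaling limit.* Fix $\lambda\in T$. The function $e^{F_N}$ omits $0$ and $-\lambda$. By Schottky's theorem, the holomorphic functions on the half-plane that omit these two values, and have modulus at most one at a given point, are uniformly bounded on compact sets.

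On $(0,\infty)$ the function $F_N$ runs from $-\infty$ to $+\infty$. Let $x_N$ be its first zero. Schottky's theorem and Cauchy's estimate, applied to $e^{F_N(x_Ns)}$ at $s=1$, give $|F_N'(x_N)|\le C/x_N$. By (4.5),

$$
k_N\le(e^{x_N}-1)\big(N/2+C/x_N\big).
$$

Since $c>0$, no subsequence has $x_N\sqrt N\to0$. Hence there is $s_0>0$ with $F_N(s_0/\sqrt N)\le0$ for all large $N$. Schottky's theorem now bounds $\operatorname{Re}F_N(s/\sqrt N)$ from above on compact sets, uniformly in $N$.

Put $\Phi_N(s)=-N^{-1/2}F_N(s/\sqrt N)$. On compact sets, $\operatorname{Re}\Phi_N\ge-O(N^{-1/2})$. For $x>0$, the value $\Phi_N(x)$ is real and at most $\alpha/x+o(1)$, by (4.3) and (4.4). The Borel–Carathéodory inequality shows that $(\Phi_N)$ is locally bounded. A subsequence thus converges to a holomorphic $\Phi$ with

$$
\operatorname{Re}\Phi\ge0,\qquad 0\le x\Phi(x)\le\alpha\quad(x>0).
$$

By the Herglotz representation, $\Phi(s)=\int(s-iu)^{-1}d\nu(u)$ for a positive measure $\nu$ on $\mathbb R$ of mass at most $\alpha$. Evaluate (4.5) at $s/\sqrt N$, divide by $N$, and pass to the limit. We find that $c<\infty$ and

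$$
c\operatorname{Re}\frac1s\le\frac12+\int\operatorname{Re}\frac1{(s-iu)^2}\,d\nu(u).\tag{4.6}
$$

*Step 2: integration against a semicircle.* For $a>0$ and $\operatorname{Re}z>0$, with the principal square root,

$$
\int_{-a}^a\frac{\sqrt{a^2-y^2}}{z+iy}\,dy=\pi z\Big(\sqrt{1+a^2/z^2}-1\Big).
$$

Differentiation in $z$ gives

$$
\operatorname{Re}\int_{-a}^a\frac{\sqrt{a^2-y^2}}{(z+iy)^2}\,dy=\pi-\pi\operatorname{Re}\big(1+a^2/z^2\big)^{-1/2}\le\pi.
$$

Integrate (4.6) along $s=h+iy$ against $\sqrt{a^2-y^2}\,dy$, and let $h\downarrow0$. The result is $c\pi a\le\pi a^2/4+\pi\alpha$. Choosing $a=2\sqrt\alpha$ gives $c\le\sqrt\alpha$. ∎

It remains to construct prototypes that meet the barrier. We factor the singular function $S_\gamma(\zeta)=\exp(-\gamma\zeta/(1-\zeta))$ out of the covering map, and replace it by a polynomial with a zero of high order. Note that $|S_\gamma|\le e^{\gamma/2}$ on $\overline{\mathbb D}\setminus\{1\}$.

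**Lemma 4.5.** $\liminf_{J\to\infty}\underline k_J/\sqrt J\ge\sqrt\alpha$.

*Proof.* Fix $\epsilon\in(0,1)$, and put $S=S_{\alpha(1-\epsilon)}$ and $\gamma=\alpha(1-\epsilon)^2$.

*Step 1: a continuous model.* The map $w=1/(1-\zeta)$ takes $\overline{\mathbb D}\setminus\{1\}$ onto $\operatorname{Re}w\ge1/2$. Define

$$
\psi=1+(1-\epsilon)(w-1)+\frac\epsilon2\log w,\qquad \omega=1-\frac1\psi.
$$

Then $\operatorname{Re}\psi\ge\frac12+\frac\epsilon2(1+\log|w|)>\frac12$, so $|\omega|<1$. Since $\operatorname{Re}(d\psi/dw)>0$ on a convex domain, $\psi$ is injective. Hence $\omega$ vanishes only at $\zeta=0$, where $\omega'(0)>0$.

As $\zeta\to1$ in $\overline{\mathbb D}$, we have $\operatorname{Re}\psi\to\infty$, and $s=-\log\omega$ satisfies $1/s=\psi-\frac12+o(1)$. By (4.3),

$$
\Pi(\omega(\zeta))=-\big(C_0e^{-\alpha/2}+o(1)\big)\,(1-\zeta)^{\alpha\epsilon/2}\,S(\zeta).
$$

Consequently $Z_*:=-\zeta\,\Pi(\omega(\zeta))$ factors as $GS$. Here $G$ is real, holomorphic in $\mathbb D$, continuous on $\overline{\mathbb D}$, positive at $0$, and zero only at $1$. For $\lambda\in T$, the function $Z_*+\lambda\zeta$ is continuous and nowhere zero on $\overline{\mathbb D}$. So there is $d>0$ with

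$$
|Z_*(\zeta)+\lambda\zeta|\ge d\qquad(\zeta\in\overline{\mathbb D},\ \lambda\in T).\tag{4.7}
$$

*Step 2: approximating $G$.* As $r\uparrow1$, the functions $G(r\zeta)(1-\zeta)^2/(1-r\zeta)^2$ converge to $G$ uniformly on $\overline{\mathbb D}$. This follows from $G(1)=0$ and $|1-\zeta|\le2|1-r\zeta|$. Fix $r$ close to $1$, and let $V_0$ be a long Taylor polynomial of $G(r\zeta)/(1-r\zeta)^2$. Then $V_0$ is real, positive at $0$, has no zero in $\overline{\mathbb D}$, and

$$
\sup_{\overline{\mathbb D}}\big|(1-\zeta)^2V_0S-Z_*\big|<d/2.\tag{4.8}
$$

*Step 3: approximating $S$.* For large $N$, let $k=\lfloor\sqrt{\gamma N}\rfloor$ and

$$
\varphi_N(z)=(1-z)^k\sum_{j=0}^{N-k}\frac{(k-N)_j\,(k)_j}{(-N)_j\,j!}\,z^j,
$$

where $(x)_j$ is the rising factorial. The sum is the reversal of the monic orthogonal polynomial of degree $N-k$ for the weight $|1-z|^{2k}$ on the unit circle [12, Example 8.2.5]. In particular, the sum has no zero in $\overline{\mathbb D}$, and

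$$
\frac1{2\pi}\int_0^{2\pi}|\varphi_N(e^{i\theta})|^2d\theta=\frac{(N-k)!\,(N+k)!}{N!^2}\le\Big(1+\frac k{N-k}\Big)^k=O(1).
$$

By Cauchy–Schwarz, $|\varphi_N(z)|\le C(1-|z|^2)^{-1/2}$ on $\mathbb D$. Pfaff's transformation of the hypergeometric series gives

$$
\varphi_N(z)=\sum_{j=0}^k\frac{(-k)_j\,(k)_j}{(-N)_j\,j!}\Big(\frac z{z-1}\Big)^j+O(z^{N+1}).
$$

For each fixed $j$, we have $(-k)_j(k)_j/(-N)_j\to\gamma^j$. Thus $\varphi_N\to S_\gamma$ coefficientwise, and hence locally uniformly in $\mathbb D$.

Now let $\ell(\zeta)=\epsilon+(1-\epsilon)\zeta$. Direct computation gives

$$
S=C_1\,S_\gamma\circ\ell,\qquad 1-|\ell(\zeta)|^2\ge\epsilon(1-\epsilon)|1-\zeta|^2\quad(\zeta\in\overline{\mathbb D}),
$$

with $C_1=e^{\gamma\epsilon/(1-\epsilon)}$. So $C_1\varphi_N\circ\ell\to S$ uniformly on $\overline{\mathbb D}$ outside any neighborhood of $1$. Also $|(1-\zeta)^2\varphi_N(\ell(\zeta))|\le C|1-\zeta|$, uniformly in $N$. It follows that

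$$
Z_N=C_1(1-\zeta)^2V_0\cdot(\varphi_N\circ\ell)
$$

converges to $(1-\zeta)^2V_0S$ uniformly on all of $\overline{\mathbb D}$.

The polynomial $Z_N$ is real and positive at $0$. It has a zero of order $k+2$ at $1$ and no other zero in $\overline{\mathbb D}$. By (4.7) and (4.8), it is a strict prototype for every large $N$. Its degree is at most $N+O(1)$, so $\liminf\underline k_J/\sqrt J\ge(1-\epsilon)\sqrt\alpha$. Let $\epsilon\downarrow0$. ∎

Since $\kappa\asymp1/\mu$, Lemmas 4.1–4.5 prove Theorem 3. ∎

## 5 Higher Order Momentum on ReLU Networks

We return to the nonlinear network. For random inputs in high dimension, its NTK has two scales. In this section, $\underline k_J$ and $\overline k_J$ refer to $T=\{\frac1{2\pi},\frac14\}$.

**Theorem 4.** *Fix $J\ge1$ and $\xi>0$. Let the inputs be independent and uniform on the unit sphere of $\mathbb R^p$, with $n/p\to\infty$ and $n\le p^{2-\xi}$. With probability tending to one over the inputs, $H^\infty$ has condition number $\kappa=(1+o(1))n/p$, and the following hold with constants $c,C$ depending only on $J$.*

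*(i) There is an HM$[J]$ method, depending only on $n,p,J$, such that for $m\ge Cn^6/\delta^3$, with probability at least $1-\delta$ over the initialization,*

$$
L(t)\le\frac C\tau\,e^{-2\tau t}L(0)\quad\text{for all }t\ge0,\qquad\text{where }\tau=c\,(n/p)^{-1/\underline k_J}.
$$

*(ii) Suppose a fixed HM$[J]$ method satisfies $L(t)\le C'e^{-2\tau t}L(0)$ for all $t$, with probability at least $1/2$, at every sufficiently large width. Here $C'$ and $\tau$ do not depend on $m$. Then $\tau\le C(n/p)^{-1/\overline k_J}$.*

For small $\theta$, the number of momentum terms needed for the rate $\kappa^{-\theta}$ is therefore $(1+o(1))/(c_T\theta)^2$. With that many terms, the loss falls by a factor $\varepsilon$ within $O_\theta(\kappa^\theta\log(\kappa/\varepsilon))$ iterations. Since $\lambda_0\asymp1$ here, the width has the same order as the one used for GD in [6] and for HB in [5].

### 5.1 Proof of Theorem 4

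Two lemmas connect the network with the error dynamics (2.2). Both hold for arbitrary data, with $K$ the spectrum of $H^\infty$. The first is proved in Appendix A.

**Lemma 5.1.** *Suppose a method satisfies (4.1) with $A\ge1$ and $\tau>0$. If $m\ge CA^{12}n^6/(\delta^3\lambda_0^6)$, then with probability at least $1-\delta$,*

$$
L(t)\le CA^2\tau^{-1}e^{-2\tau t}L(0)\qquad\text{for all }t\ge0.
$$

*The constant $C$ depends only on an upper bound for $\tau$.*

**Lemma 5.2.** *Under the hypothesis of Theorem 4(ii), we have $\tau\le\tau(Q,K)$.*

*Proof.* Fix a time horizon and let $m\to\infty$. By induction on (2.1), the errors are $O_{\mathbb P}(1)$, and the largest displacement of a neuron is $O_{\mathbb P}(m^{-1/2})$. The fraction of activation patterns that change thus tends to zero. The perturbations in (A.1) below vanish in probability, and so does $\Delta(t)-\chi_t(H^\infty)\Delta(0)$.

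By the central limit theorem, $\Delta(0)$ converges in law to a Gaussian vector $z$. Its covariance is nonsingular, because the functions $w\mapsto\sigma(w^\top x_i)$ have kinks on distinct hyperplanes and are linearly independent. Apply the portmanteau theorem on each finite horizon, and then let the horizon grow. With probability at least $1/2$,

$$
\|\chi_t(H^\infty)z\|^2\le C'e^{-2\tau t}\|z\|^2\qquad\text{for all }t.
$$

Almost surely, $z$ has a nonzero component in every eigenspace. Hence $\chi_t(\lambda)=O(e^{-\tau t})$ for every $\lambda\in K$, and $P/(Q+\lambda\zeta)$ has no pole in $|\zeta|<e^\tau$. ∎

The last ingredient is the spectrum. It follows from known estimates, as shown in Appendix B.2.

**Lemma 5.3.** *In the setting of Theorem 4, with probability tending to one, $H^\infty$ has $p$ eigenvalues $(\frac14+o(1))\frac np$ and one eigenvalue $(\frac1{2\pi}+o(1))\frac np$. All others are $\frac14+o(1)$. The error terms are uniform.*

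To prove (i), apply Lemma 4.1 with $B=\frac pn[\frac15,\frac3{10}]$ and with $T'$ a small closed neighborhood of $T$. Multiply the resulting $Q$ by $n/p$. Condition (4.1) is invariant under a common rescaling of $Q$ and $K$. By Lemma 5.3, it holds for the spectrum of $H^\infty$, with $A$ depending only on $J$. Lemma 5.1 gives (i).

To prove (ii), combine Lemma 5.2 with Theorem 3, applied to the spectrum of $\frac pnH^\infty$. ∎

## 6 Notable Extensions

### 6.1 Arbitrary Training Data

Some improvement over HB is available without any distributional assumption.

**Proposition 6.1.** *For every training set with $\kappa>1$, there are an HM$[2n]$ method, a constant $C$, and a rate $\tau>\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ such that $L(t)\le Ce^{-2\tau t}L(0)$ for all $t$, with probability tending to one as $m\to\infty$. No tuning of HB has this property.*

*Proof.* Let $K$ be the spectrum of $H^\infty$, let $g_0=\Pi_{[\mu,\Lambda]}$, and let $\rho=e^{-\tau_1(K)}$ be the zero of $g_0$ in $\mathbb D$. For $\lambda\in K$, the quadratic polynomial $E_\lambda(q)=q(\lambda-g_0(q))$ has no zero in $\mathbb D$. Put $g=g_0+\epsilon\prod_{\lambda\in K}E_\lambda$. For small $\epsilon>0$,

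$$
q(\lambda-g(q))=E_\lambda(q)\Big(1-\epsilon q\prod_{\lambda'\ne\lambda}E_{\lambda'}(q)\Big)
$$

still has no zero in $\mathbb D$. By Rouché's theorem, $qg(q)$ has exactly one zero $\rho'$ in $\overline{\mathbb D}$. Since $g(0+)=-\infty$ and $g(\rho)>0$, we have $0<\rho'<\rho$.

The method $Q(\zeta)=-\zeta g(\rho'\zeta)$ has degree at most $2n+1$. For each $0<\tau<\log(1/\rho')$, it satisfies (4.1) with some $A$. Lemma 5.1 gives the first claim. Lemma 5.2 and Theorem 1 give the second. ∎

### 6.2 Memory of Past Gradients

Nesterov's method differs from HB in that it also uses the previous gradient. Suppose that we replace $\eta\nabla L(W(t))$ in (2.1) by a fixed linear combination of the last $J+1$ gradients. The characteristic polynomial becomes $Q+\lambda\zeta U$ with $\deg U\le J$, and we define the rate through its roots as before.

**Proposition 6.2.** *On the spectra of Theorem 3, the optimal rate in this larger class has order $\kappa^{-1/(J+1)}$.*

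*Proof.* The upper bound on the rate is the argument of [1]. Normalize $Q(0)=1$. A rate $\tau>0$ means that $Q+\lambda\zeta U=\prod_{j=1}^{J+1}(1-z_j\zeta)$ with $|z_j|\le e^{-\tau}$. Evaluating at $\zeta=1$ for $\lambda=\mu$ and $\lambda=\Lambda$ gives $\kappa\le\coth^{J+1}(\tau/2)$.

For the construction, take $Z=(1-\zeta)^{J+1}$ and $U=(1-\zeta+a)^J/\max T$. When $a=0$ and $\lambda\in T$, the only zero of $Z+\lambda\zeta U$ in $\overline{\mathbb D}$ is a $J$-fold zero at $1$. The substitution $\zeta=1-ax$ shows that these roots move to $1+a+o(a)$ for small $a>0$, uniformly in $\lambda\in T$. Fix $a$ so small that no root remains in $\overline{\mathbb D}$. Since $U(1)>0$, the proof of Lemma 4.1 applies with $k=J+1$, $V=1$, and $\nu U(1)$ in place of $\nu$ in (4.2). ∎

An ODE of order $k$ thus requires memory $k-1$ when past gradients are stored, and memory $(1+o(1))k^2/c_T^2$ when only displacements are stored.

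## 7 Discussion

Higher order momentum does accelerate the training of wide networks beyond HB. The size of the gain is set by the gaps in the NTK spectrum. The formal order $J+1$ of the limiting ODE overstates it, because stability on the largest eigenvalues restricts the usable order to about $\pi\sqrt J$.

The results have several limits. The exponent in Theorem 3 is sharp to leading order in $J$, but we have not determined it for each $J$, nor estimated how the constants grow with $J$. The methods need approximate knowledge of the spectrum, and their momentum coefficients may be negative. The lower bounds concern constant coefficients, so they do not apply to conjugate gradients or to step size schedules. Finally, all gradients here are exact. It is open how much of the gain survives mini-batch noise.

## References

[1] Y. Arjevani, S. Shalev-Shwartz, O. Shamir. On lower and upper bounds for smooth and strongly convex optimization problems. arXiv:1503.06833.

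[2] W. Bergweiler, A. Eremenko. Gol'dberg's constants. *J. Anal. Math.* 119, 2013.

[3] V. Blondel. *Simultaneous Stabilization of Linear Systems*. Springer, 1994.

[4] P. Borwein, T. Erdélyi, G. Kós. Littlewood-type problems on [0,1]. *Proc. London Math. Soc.* 79, 1999.

[5] Z. Bu, S. Xu, K. Chen. A dynamical view on optimization algorithms of overparameterized neural networks. AISTATS 2021. arXiv:2010.13165.

[6] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR 2019.

[7] M. Eiermann, W. Niethammer, R. Varga. A study of semiiterative methods for nonsymmetric systems of linear equations. *Numer. Math.* 47, 1985.

[8] P. Erdős, P. Turán. On the distribution of roots of polynomials. *Ann. of Math.* 51, 1950.

[9] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.* 49, 2021.

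[10] B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, F. Pedregosa. Super-acceleration with cyclical step-sizes. AISTATS 2022. arXiv:2106.09687.

[11] A. Hurwitz. Über die Anwendung der elliptischen Modulfunktionen auf einen Satz der allgemeinen Funktionentheorie. *Vierteljahrsschr. Naturforsch. Ges. Zürich* 49, 1904.

[12] M. Ismail. *Classical and Quantum Orthogonal Polynomials in One Variable*. Cambridge University Press, 2005.

[13] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS 2018.

[14] M. Lachance, E. Saff, R. Varga. Inequalities for polynomials with a prescribed zero. *Math. Z.* 168, 1979.

[15] F. Liao, A. Kyrillidis. Provable accelerated convergence of Nesterov's momentum for deep ReLU neural networks. arXiv:2306.08109.

[16] X. Liu, Z. Pan, W. Tao. Provable convergence of Nesterov's accelerated gradient method for over-parameterized neural networks. arXiv:2107.01832.

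[17] J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: stability through passive damping. ICLR 2019.

[18] W. Niethammer, R. Varga. The analysis of $k$-step iterative methods for linear systems from summability theory. *Numer. Math.* 41, 1983.

[19] S. Oymak. Super-convergence with an unstable learning rate. arXiv:2102.10734.

[20] B. Pearlmutter. Gradient descent: second order momentum and saturating error. *Advances in Neural Information Processing Systems* 4, 1992.

[21] B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* 4, 1964.

[22] V. Ugrinovskii, I. Petersen, I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica* 155, 2023.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[24] J.-K. Wang, C.-H. Lin, J. Abernethy. A modular analysis of provable acceleration via Polyak's momentum: training a wide ReLU network and a deep linear network. ICML 2021.

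[25] W. Wu, J. Chen, M. Jovanović, T. Georgiou. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882.

## A Deriving the Width in Lemma 5.1

We follow the induction of [5, 6], with a small gain estimate in place of a Lyapunov function. Let $D(W)$ be the Jacobian of the $n$ predictions, so that $\|D(W)\|\le\sqrt n$. Put $D_0=D(W(0))$ and $H_0=D_0D_0^\top$. For a small constant $c$, set

$$
\varepsilon=\frac{c\lambda_0}{A^2\sqrt n},\qquad R=\frac{\delta\varepsilon^2}{3n}.
$$

We have $\mathbb E\|\Delta(0)\|^2\le2n$, $\mathbb E\|H_0-H^\infty\|_F^2\le n^2/m$, and $\mathbb P(|w_r(0)^\top x_i|\le R)\le R$. By Markov's inequality, the following hold together with probability at least $1-\delta$:

$$
\|\Delta(0)\|^2\le\frac{6n}\delta,\qquad \|H_0-H^\infty\|\le\frac{c\lambda_0}A,\qquad \#\{(r,i):|w_r(0)^\top x_i|\le R\}\le m\varepsilon^2.
$$

The third bound gives $\|D(W)-D_0\|\le\varepsilon$ on the convex set $\mathcal B=\{W:\max_r\|w_r-w_r(0)\|\le R\}$.

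Suppose that $W(s)\in\mathcal B$ for all $s\le t$. For these times, write

$$
\nabla L(W(s))=D_0^\top\Delta(s)+e_1(s),\qquad \Delta(s)-\Delta(s-1)=D_0v(s)+e_2(s).
$$

Then $\|e_1(s)\|\le\varepsilon\|\Delta(s)\|$. Integrating the Jacobian along the step gives $\|e_2(s)\|\le\varepsilon\|v(s)\|$. With $M=(Q+\zeta H_0)^{-1}$, the weight dynamics (2.2) yields

$$
\hat\Delta=PM\big(\Delta(0)+\hat e_2\big)-\zeta MD_0\hat e_1.\tag{A.1}
$$

By (4.1) and Weyl's inequality, $M$ is holomorphic on $|\zeta|\le e^\tau$, with $\|M\|\le CA/\lambda_0$ and $\|H_0M\|\le CA$. Since $(1-\zeta)PM=I-\zeta H_0M$, we also have $\|PM\|\le CA/|1-\zeta|$. On the circle $|\zeta|=e^\tau$, we have $|1-\zeta|\ge\tau$, and the mean of $|1-\zeta|^{-2}$ is at most $1/(2\tau)$.

Define $\|u\|_*^2=\sum_{s\le t}e^{2\tau s}\|u(s)\|^2$. The coefficients in (A.1) up to time $t$ involve $e_1$ and $e_2$ only up to time $t$. Parseval's identity on the circle therefore gives

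$$
\|\Delta\|_*\le CA\Big(\frac{\|\Delta(0)\|}{\sqrt\tau}+\frac\varepsilon\tau\|v\|_*+\frac{\varepsilon\sqrt n}{\lambda_0}\|\Delta\|_*\Big).\tag{A.2}
$$

Each neuron satisfies $\|\partial L/\partial w_r\|\le\sqrt{n/m}\,\|\Delta\|$. In the same way, the weight dynamics and the lower bound on $|P|$ give

$$
\Big(\sum_{s\le t+1}e^{2\tau s}\|v_r(s)\|^2\Big)^{1/2}\le\frac{CA\tau}{\lambda_0}\sqrt{\frac nm}\,\|\Delta\|_*.\tag{A.3}
$$

Sum the squares of (A.3) over $r$ and substitute into (A.2). The coefficient of $\|\Delta\|_*$ on the right is at most $CA^2\varepsilon\sqrt n/\lambda_0$, which is at most $1/2$ for small $c$. Hence

$$
\|\Delta\|_*\le CA\tau^{-1/2}\|\Delta(0)\|.
$$

This gives the claimed bound on $L(t)$. By (A.3) and Cauchy–Schwarz,

$$
\|w_r(t+1)-w_r(0)\|\le R':=\frac{CA^2n}{\lambda_0\sqrt{m\delta}}.
$$

The assumed width ensures $R'<R$. Thus $W(t+1)\in\mathcal B$, which closes the induction. ∎

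## B Additional Technical Details

### B.1 Proof of Corollary 3.1

(a) The zero of $\Pi_{[\mu,\Lambda]}$ in $(0,1)$ is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. If $K\ne[\mu,\Lambda]$, the two covering maps have different images. Lemma 2.2 then gives $\Pi_{[\mu,\Lambda]}<\Pi_K$ on $(0,1)$, so $\rho_K$ is strictly smaller.

(b) By (2.4), $\mathcal M(\rho_K)=1-1/\kappa$. Jacobi's identity gives $\mathcal M(e^{-\pi^2/\tau_\infty})=1/\kappa$. Hence $\pi^2/\tau_\infty=\log(16\kappa)+o(1)$.

For (c) and (d), normalize $\Lambda=1$, with $\mu\le1/2$. Let $\varrho$ be the density of the hyperbolic metric of $\mathbb C\setminus K$, with curvature $-1$. Define $u(y)$ by $\Pi_K(e^{-u(y)})=-y$. A covering map is a local isometry, and the metric of the punctured disc along this ray is $du/u$. Therefore

$$
\log\frac1{\tau_\infty(K)}=\int_0^1\varrho(-y)\,dy-\log u(1).\tag{B.1}
$$

Here $u(1)=\tau_\infty(K+1)$, and $\{1+\mu,2\}\subset K+1\subset[1,2]$. By Theorem 1 and (b), $\log u(1)=O(1)$.

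(c) Let $d(y)=\operatorname{dist}(\log y,\log K)$. The map $z\mapsto-e^z$ sends the disc with center $\log y$ and radius $\sqrt{\pi^2+d(y)^2}$ into $\mathbb C\setminus K$. The Schwarz–Pick lemma gives

$$
y\varrho(-y)\le\frac2{\sqrt{\pi^2+d(y)^2}}.
$$

It also gives $\varrho(-y)\le2/\mu$, which we use for $y\le\mu$. The integral in (B.1) is thus at most

$$
2+s\Big(\frac{2\log2}\pi+4\operatorname{arsinh}\frac{\log\kappa}\pi\Big),
$$

which proves (c).

(d) Consider any sequence of pairs $(n,y)$ with $y\to0$ and $y/\mu\to\infty$. Let $\phi:\mathbb D\to\mathbb C\setminus(K/y)$ be a universal covering with $\phi(0)=-1$. Then $y\varrho(-y)=2/|\phi'(0)|$. Every point of $[0,\infty)$ is a limit of values omitted by these maps. By Montel's theorem they form a normal family, and by Hurwitz's theorem every nonconstant limit omits $[0,\infty)$. Such a limit is subordinate to $-(1+z)^2/(1-z)^2$, so its derivative at $0$ has modulus at most $4$.

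Hence $\liminf y\varrho(-y)\ge1/2$, and (B.1) gives $1/\tau_\infty\ge\kappa^{1/2-o(1)}$. Theorem 1 gives the reverse bound. ∎

### B.2 Proof of Lemma 5.3

Let $X$ be the matrix with rows $x_i^\top$, and put $Y=[X/2,\ \mathbf 1/\sqrt{2\pi p}]$. Fact 2.1 gives

$$
H^\infty=YY^\top+\frac1{2\pi}\Big(u_{ij}^2-\frac1p\Big)_{ij}+\frac1{2\pi}\big(u_{ij}\arcsin u_{ij}-u_{ij}^2\big)_{ij}.
$$

All error terms below are in operator norm and in probability.

The degree two case of [9, Proposition 3] states that, for $n\le p^{2-\xi}$, the Gegenbauer matrix with entries $(pu_{ij}^2-1)/(p-1)$ is $I+o(1)$. So the second term is $I/(2\pi)+o(1)$.

Next, $|u\arcsin u-u^2|\le u^4$, and spherical concentration gives $\max_{i\ne j}u_{ij}^2=O(\log p/p)$. The off-diagonal row sums of the third term are therefore $O(n\log^2p/p^2)=o(1)$. Its diagonal entries equal $\frac14-\frac1{2\pi}$. Thus

$$
H^\infty=YY^\top+\tfrac14I+o(1).
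$$

Finally, $\frac pnX^\top X=I+o(1)$ by [23, Theorem 4.6.1], and $\mathbb E\|X^\top\mathbf 1\|^2=n$. It follows that

$$
\frac pnY^\top Y=\operatorname{diag}\Big(\frac14I_p,\frac1{2\pi}\Big)+o(1).
$$

Weyl's inequality and $n/p\to\infty$ complete the proof. ∎
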